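# Overbooking with General Penalty Costs and Random Fares: Logarithmic Average Loss with Convexity and a Tight Fourth Root Rate without It

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give performance guarantees for joint capacity allocation and overbooking when the cost of denying boarding is a general Lipschitz function of the reservations that show up. We measure the loss against a clairvoyant who knows the requests but not the show up decisions, and we average it over fares drawn from a distribution with bounded conditional densities. Requests arrive over a horizon of length $\tau$ as Poisson processes with rates bounded above and below, and the show up probabilities are bounded away from zero and one. For every convex penalty cost, a stochastic approximation policy that uses polynomially many subgradient evaluations has average loss $O(\log\tau)$. The constant is polynomial in the number of itineraries and does not otherwise depend on the network. Without convexity, a policy that solves a few static problems to global optimality has average loss $O(\tau^{1/4})$, and this rate is tight. The logarithmic guarantee also fails if there are no no-shows or if the fares are not random.

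---

An airline that overbooks must eventually pay for the passengers it cannot carry. The amount depends on how passengers are selected, how they are rerouted and whether aircraft can be exchanged. Kunnumkal and Topaloglu (2010) therefore treat the penalty cost as a black box. They tune a randomized bid price policy by stochastic approximation and prove convergence to a stationary point. Their result gives no bound on the profit lost at that point, and it leaves open how well any policy can do when so little is assumed about the penalty cost.

We study this question through the loss against a clairvoyant who knows all requests in advance. This loss is also an upper bound on the gap to the optimal dynamic policy. For a badly chosen pair of penalty cost and fares, every policy loses on the order of $\sqrt\tau$. We show that such pairs are rare. The penalty cost is fixed first and may be adversarial. The fares are then drawn at random, for instance by perturbing nominal fares, and they are announced before sales begin.

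Two effects work together. Random fares make it unlikely that two distant booking plans are nearly tied. No-shows smooth the penalty cost, so a small error in the demand forecast has only a second order effect on the profit. Consequently, the best plan tends to move slowly enough for an online policy to follow it.

We make three contributions. Let $n$ be the number of itineraries, $\gamma$ a bound on the fares and the marginal penalty costs, and $\phi$ a bound on the fare densities. The upper bounds assume that the arrival rates are comparable and that the show up probabilities are bounded away from zero and one.

1) For every convex penalty cost, we give a stochastic approximation policy with average loss $O(\phi\gamma^2n^4\log\tau)$. It needs $O(n^2\tau^2\log\tau)$ subgradient evaluations in expectation. The guarantee covers the standard denied boarding problem on any network, with itinerary specific penalties and no nondegeneracy assumption.

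2) For every Lipschitz penalty cost, we obtain average loss $O(\gamma n^3\sqrt{\phi\gamma}\,\tau^{1/4})$. A single recomputation achieves this up to a factor of $(\log\tau)^{1/4}$. These policies require global maximization of a static objective.

3) We show that the second bound is tight in $\tau$ and $\phi$, and that the first is tight up to the logarithm. We also show that a convex penalty cost can force average loss of order $\tau^{1/4}$ when every reservation shows up. Thus, no-shows can reduce the loss against the clairvoyant from polynomial to logarithmic.

Section 1 discusses earlier work and Section 2 states the model. Section 3 establishes the stability of near optimal plans, and Section 4 turns stable plans into a policy. Sections 5 and 6 treat convex and arbitrary penalty costs. Section 7 gives the lower bounds and Section 8 concludes.

## 1 Review of Related Literature

Our model is that of Kunnumkal and Topaloglu (2010). For overbooking over a network, the published guarantees that we are aware of are of order $\sqrt\tau$; see Kunnumkal, Talluri and Topaloglu (2012) and Dai, Kleywegt and Xiao (2019). The closest work is Freund and Zhao (2023). They obtain bounded loss against the same clairvoyant for a single flight leg with one common penalty per denied passenger, and they leave type dependent penalties open. These guarantees hold for fixed fares, whereas ours are averages over fares. In return, we go below $\sqrt\tau$ for every network and every Lipschitz penalty cost.

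Without no-shows, Reiman and Wang (2008) show the value of a single recomputation. Jasin and Kumar (2012), Bumpensanti and Wang (2020) and Vera and Banerjee (2021) obtain bounded loss by recomputing a linear program, and Banerjee and Freund (2025) treat a broader class of problems. These analyses use nondegeneracy or Lipschitz continuity of an optimal solution, with constants that depend on the instance. For concave nonlinear objectives, Agrawal and Devanur (2015) give square root guarantees, and Ma, Cao, Tsang and Xia (2022) give logarithmic ones under a second order growth condition. We assume none of these stability properties.

We borrow several ideas. Averaging over perturbed data is the smoothed analysis of Spielman and Teng (2004). Lemma 3(a) is an isolation lemma in the spirit of Beier and Vöcking (2006). Its proof uses the monotonicity of an optimizer in a linear perturbation, as Suggala and Netrapalli (2020) do for nonconvex online learning. Our acceptance rule compares planned acceptances with planned rejections, as in Arlotto and Gurvich (2019), Vera and Banerjee (2021) and Li, Wang and Zhang (2024). The main new step is to combine isolation with the smoothing caused by no-shows. For convex penalty costs, we also have to deal with the variance of the show ups, which depends on the decisions and makes the static problem nonconcave.

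## 2 Problem Formulation

There are $n$ itineraries and the planning horizon is $[0,\tau]$ with $\tau\ge4$. Requests for different itineraries follow independent Poisson processes with known rates $\Lambda_j(t)$. We let $N_j(t)$ count the requests for itinerary $j$ in $[0,t]$, and we write $D_j=N_j(\tau)$ and $\lambda_j=\mathbb E D_j$. Each request must be accepted or rejected on arrival. We let $A_j(t)$ count the accepted requests and write $A=A(\tau)$.

A reservation for itinerary $j$ shows up with probability $q_j$, independently of everything else, and it pays the fare $f_j$ only if it does. If the vector of show ups is $s$, then the airline pays $p(s)$. The network and its capacities enter only through $p$. Letting $S(u)$ have independent binomial components with parameters $(u_j,q_j)$, the expected profit from reservations $u\in\mathbb Z_+^n$ is

$$U(u)=\sum_j q_jf_ju_j-\mathbb E\,p(S(u)).$$

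The loss of a possibly randomized policy is

$$\mathrm{Loss}(f)=\mathbb E\Big\{\max_{u\in\mathbb Z^n_+,\;u\le D}U(u)-U(A)\;\Big|\;f\Big\}.$$

We make the following assumptions.

**(A.1)** For some $\rho>0$, we have $\rho\le\Lambda_j(t)\le1$ and $\rho\le q_j\le1-\rho$ for all $j$ and $t$.

**(A.2)** We have $|p(s)-p(s')|\le\gamma\|s-s'\|_1$ for all $s,s'\in\Re^n$.

**(A.3)** The fare vector $f\in[0,\gamma]^n$ is independent of the requests and show up decisions, and it is observed at time zero. Given the other fares, each $f_j$ has a density bounded by $\phi$.

Any penalty cost on $\mathbb Z_+^n$ that changes by at most $\gamma$ per passenger has an extension satisfying (A.2). Assumption (A.3) implies $\phi\gamma\ge1$. It holds when the fares are independent and uniform over intervals of length $1/\phi$. We bound $\mathbb E\,\mathrm{Loss}(f)$. By Markov's inequality, the loss is then at most $1/\epsilon$ times our bound outside a set of fares with probability at most $\epsilon$.

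Throughout, $C$ denotes a constant that depends only on $\rho$, polynomially in $1/\rho$, and may change between lines. Products and ratios of vectors are componentwise. Maximizers are chosen by a fixed measurable rule.

The expected remaining demand and the forecast of the total demand at time $t$ are

$$m_j(t)=\int_t^\tau\Lambda_j(h)\,dh,\qquad \hat D_j(t)=N_j(t)+m_j(t).$$

We use one result on normal approximation. Goldstein (2010) shows that a sum of independent centered variables $X_i$ with total variance $\sigma^2$ is within Wasserstein distance $\sum_i\mathbb E|X_i|^3/\sigma^2$ of the centered normal with that variance. Hence a binomial variable $X$, and by passing to the limit a Poisson variable $X$, can be coupled with a standard normal $Z$ so that

$$\mathbb E\big|X-\mathbb EX-\sqrt{\mathrm{Var}X}\,Z\big|\le1.\tag{1}$$

The variables $D_j$ and $\hat D_j(t)$ have the same mean, and their variances are $\lambda_j$ and $\lambda_j-m_j(t)$. Coupling both with the same normal variable shows that every function $\Gamma$ that is $L$-Lipschitz in $\|\cdot\|_1$ satisfies

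$$|\mathbb E\,\Gamma(D)-\mathbb E\,\Gamma(\hat D(t))|\le L\sum_j\Big\{2+\frac{m_j(t)}{\sqrt{\lambda_j}}\Big\}.\tag{2}$$

## 3 Stability of Near Optimal Plans

A plan is a vector $w\in[0,1]^n$, where $w_j$ is the fraction of the demand for itinerary $j$ that we intend to accept. Let $Z$ be a standard normal vector. For plans $w,v$ and a demand vector $y$, we define

$$G_v(w,y)=\sum_jq_jf_jw_jy_j-\mathbb E\,p\big(qwy+\sigma(v)Z\big),\qquad\sigma_j(v)=\sqrt{q_j(1-q_j)\lambda_jv_j}.$$

We write $G(w,y)=G_w(w,y)$ and $\Phi(y)=\max_wG(w,y)$. The shortfall of plan $w$ is $\Delta_y(w)=\Phi(y)-G(w,y)$, and we abbreviate $\Delta=\Delta_D$. By (A.2),

$$|G_v(w,y)-G(w,y)|\le\delta(w,v):=\gamma\sqrt\tau\sum_j\big|\sqrt{w_j}-\sqrt{v_j}\big|.\tag{3}$$

The next lemma shows that $G$ is an accurate substitute for $U$.

**Lemma 1** *Let $R=\sum_j\{2+|D_j-\lambda_j|/\sqrt{\lambda_j}\}$, so that $\mathbb ER\le3n$. For every $u\in\mathbb Z_+^n$ and every plan $w$, we have $|U(u)-G(w,D)|\le3\gamma\|u-wD\|_1+\gamma R$.*

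**Proof** By (1), replacing $S(u)$ with $qu+\sqrt{q(1-q)u}\,Z$ changes $U(u)$ by at most $\gamma n$. Replacing $u$ with $wD$ in the revenue and in the mean changes it by at most $2\gamma\|u-wD\|_1$. Replacing the standard deviations with $\sigma(w)$ changes it by at most $\gamma\sum_j|\sqrt{u_j}-\sqrt{w_j\lambda_j}|$. Finally,

$$|\sqrt{u_j}-\sqrt{w_j\lambda_j}|\le\sqrt{|u_j-w_jD_j|}+|\sqrt{D_j}-\sqrt{\lambda_j}|\le1+|u_j-w_jD_j|+\frac{|D_j-\lambda_j|}{\sqrt{\lambda_j}}.\qquad\square$$

The second part of the next lemma is where we use the no-shows.

**Lemma 2** *The functions $G(w,\cdot)$ and $\Phi$ are $2\gamma$-Lipschitz in $\|\cdot\|_1$. Furthermore, for all $w$ and $y$, there exists a vector $\zeta$ such that, for all $\xi\in\Re^n$,*

$$|G(w,y+\xi)-G(w,y)-\zeta\cdot\xi|\le\frac{\gamma\sqrt n\,\|\xi\|_2^2}{\rho\sqrt\tau}.$$

**Proof** The first claim follows from (A.2) and $f_j\le\gamma$. For the second, discard the coordinates with $w_j=0$, in which neither the mean nor the noise varies. Let $\sigma=\sigma(w)$, $P(x)=\mathbb E\,p(x+\sigma Z)$ and $d=qw\xi$. We have $\nabla P(x)=\mathbb E\nabla p(x+\sigma Z)$, and $\|\nabla p\|_\infty\le\gamma$ almost everywhere. For $h\in[0,1]$, the total variation distance between $x+\sigma Z$ and $x+hd+\sigma Z$ is at most $\|d/\sigma\|_2/2$. Therefore,

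$$|d\cdot(\nabla P(x+hd)-\nabla P(x))|\le\gamma\|d\|_1\|d/\sigma\|_2.$$

We have $\|d\|_1\le\sqrt n\|\xi\|_2$ and $|d_j|/\sigma_j\le|\xi_j|/\sqrt{(1-q_j)\lambda_j}\le|\xi_j|/(\rho\sqrt\tau)$. Integrating over $h$ with $x=qwy$ gives the result. $\square$

We now use the randomness of the fares. Let $\mathrm{diam}_y(B)$ be the diameter of $\{w:\Delta_y(w)\le B\}$ in $\|\cdot\|_\infty$.

**Lemma 3** *Fix $y$ with $y_j\ge\rho\tau/2$ for all $j$, and let $w^*$ maximize $G(\cdot,y)$. With probabilities taken over the fares, the following statements hold.*

*(a) For all $B\ge0$ and $r>0$, we have $\mathbb P\{\mathrm{diam}_y(B)>r\}\le32\,n\phi B/(\rho^2\tau r^2)$.*

*(b) There exists a random variable $Y\ge0$ with $\mathbb EY\le C\phi\gamma^2n^2\log\tau$ such that $\delta(w,w^*)\le Y+\Delta_y(w)/19$ for every plan $w$.*

**Proof** Fix $j$ and the other fares, and let $f_j$ range over $\Re$. Adding the optimality inequalities at two values of $f_j$ shows that $w_j^*$ is nondecreasing in $f_j$. For $\epsilon>0$, let $w^+$ and $w^-$ be the maximizers at $f_j+\epsilon$ and $f_j-\epsilon$, so that $w_j^-\le w_j^*\le w_j^+$. For any plan $w$, optimality of $w^+$ gives

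$$G(w,y)+\epsilon q_jy_jw_j\le G(w^+,y)+\epsilon q_jy_jw_j^+\le\Phi(y)+\epsilon q_jy_jw_j^+.$$

Using the symmetric inequality for $w^-$ and $q_jy_j\ge\rho^2\tau/2$, we obtain

$$w_j^--\frac{2\Delta_y(w)}{\epsilon\rho^2\tau}\le w_j\le w_j^++\frac{2\Delta_y(w)}{\epsilon\rho^2\tau}.\tag{4}$$

A nondecreasing function $g:\Re\to[0,\beta]$ satisfies $\int[g(x+\epsilon)-g(x-\epsilon)]\,dx\le2\epsilon\beta$. By (A.3), it follows that

$$\mathbb E\{\min(w_j^+,\beta)-\min(w_j^-,\beta)\}\le2\phi\epsilon\beta\qquad\text{for all }\beta>0.\tag{5}$$

For part (a), it is enough to consider $B>0$. Take $\epsilon=8B/(\rho^2\tau r)$. By (4), the width of $\{w:\Delta_y(w)\le B\}$ in coordinate $j$ is at most $w_j^+-w_j^-+r/2$. By (5) with $\beta=1$, this exceeds $r$ with probability at most $4\phi\epsilon/r$. A union bound over $j$ proves the claim.

For part (b), let $L=\lceil\log_4\tau\rceil$ and $\pi_l(x)=\min(x,4^{-l})$. For $x,x'\in[0,1]$, we have

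$$|\sqrt x-\sqrt{x'}|\le\tau^{-1/2}+\max_{0\le l<L}2^{l+1}|\pi_l(x)-\pi_l(x')|.\tag{6}$$

This is clear if $\max(x,x')\le4^{-L}$. Otherwise, choose $l$ with $4^{-l-1}<\max(x,x')\le4^{-l}$ and use $|\sqrt x-\sqrt{x'}|\le|x-x'|/\sqrt{\max(x,x')}$.

Let $W_{jl}=\pi_l(w_j^+)-\pi_l(w_j^-)$, where $w^\pm$ are computed with $\epsilon=\epsilon_l=76\,n\gamma2^l/(\rho^2\sqrt\tau)$. Since $\pi_l$ is nondecreasing and 1-Lipschitz, (4) gives

$$2^{l+1}|\pi_l(w_j)-\pi_l(w_j^*)|\le2^{l+1}W_{jl}+\frac{\Delta_y(w)}{19\,n\gamma\sqrt\tau}.$$

By (6), the inequality in part (b) holds with $Y=\gamma n+\gamma\sqrt\tau\sum_j\sum_{l<L}2^{l+1}W_{jl}$. By (5), we have $\mathbb EW_{jl}\le2\phi\epsilon_l4^{-l}$. Therefore, $\mathbb EY\le\gamma n+304\,\phi\gamma^2n^2L/\rho^2$. $\square$

## 4 Recomputation Policy

Fix $\tau=t_0\ge t_1>\dots>t_K>0$ with $t_{k+1}\le t_k/2$ for $k\ge1$. When the remaining time is $t_k$, we compute a candidate plan $w^k$ from the forecast $D^k=\hat D(\tau-t_k)$. Sections 5 and 6 specify how. We write $\xi^k=D-D^k$. Its components are independent centered Poisson variables with variances at most $t_k$, and they are independent of the history up to time $\tau-t_k$.

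**Algorithm 1**

**Step 1.** At time zero, adopt $w^0$.

**Step 2.** At time $\tau-t_k$ for $k=1,\dots,K$, adopt $w^k$ if all earlier candidates were adopted and $\|w^k-w^{k-1}\|_\infty\le r_k:=\rho t_k/(16\tau)$. Otherwise, keep the current plan.

**Step 3.** Let $w(t)$ be the plan in force at time $t$. Accept a request for itinerary $j$ at time $t$ if and only if $w_j(t)\hat D_j(t)-A_j(t-)\ge m_j(t)/2$.

We let $\kappa$ be the index of the last adopted plan. The next lemma shows that the policy carries out this plan almost exactly.

**Lemma 4** *For any choice of the candidates, we have $\mathrm{Loss}(f)\le36\gamma n+\mathbb E\{\Delta(w^\kappa)\mid f\}$.*

**Proof** Fix an itinerary and drop its index. If the plan in force at time $t$ is $w^k$ with $k<\kappa$, then $\tau-t\ge t_{k+1}$. In this case, $|w(t)-w^\kappa|\le2r_{k+1}\le m(t)/(8\tau)$. Define

$$M=\sup_t\{|\hat D(t)-D|-m(t)/4\},\qquad e=M+[D-2\tau]^+.$$

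Then $e\ge0$ and, for all $t$,

$$|w(t)-w^\kappa|\,D+|\hat D(t)-D|\le m(t)/2+e.$$

If the last acceptance occurs at time $t$, then $A-1\le w(t)\hat D(t)-m(t)/2\le w^\kappa D+e$. If the last rejection occurs at time $t$, then all later requests are accepted, so

$$A=A(t-)+m(t)+D-\hat D(t)>w(t)D+(1-w(t))(D-\hat D(t))+m(t)/2\ge w^\kappa D-e.$$

If there is no acceptance or no rejection, then the corresponding bound is trivial. Thus, $|A-w^\kappa D|\le1+e$.

As a function of $m=m(t)$, the process $X(m)=D-\hat D(t)$ is a centered unit rate Poisson process. Both $\exp(X(m)/4-m/16)$ and $\exp(-X(m)/4-m/16)$ are supermartingales. Hence $\mathbb P\{M>x\}\le2\exp(-x/4)$ and $\mathbb EM\le8$. Also, $\mathbb E[D-2\tau]^+\le\mathrm{Var}D/(4\tau)\le1$.

Returning to vectors, we have $\mathbb E\|A-w^\kappa D\|_1\le10n$. Lemma 1 gives $U(A)\ge G(w^\kappa,D)-3\gamma\|A-w^\kappa D\|_1-\gamma R$. Applied with $w=u/D$ and $0/0=0$, it also gives $U(u)\le\Phi(D)+\gamma R$ for every $u\le D$. The result follows. $\square$

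Let $\mathcal E$ be the event that $|\hat D_j(t)-\lambda_j|\le\lambda_j/3$ for all $j$ and $t$. Kolmogorov's inequality gives $\mathbb P\{\mathcal E^c\}\le9n/(\rho\tau)$. We always have $\Delta(w)\le2\gamma\|D\|_1+\gamma n\sqrt\tau$. For any event $\mathcal B$, the Cauchy-Schwarz inequality gives $\mathbb E\{\|D\|_1\mathbf 1_{\mathcal B}\}\le n\tau\,\mathbb P\{\mathcal B\}+\sqrt{n\tau\,\mathbb P\{\mathcal B\}}$. Therefore,

$$\mathbb E\{\mathbf 1_{\mathcal B}\max_w\Delta(w)\}\le C\gamma n^2\qquad\text{whenever }\mathbb P\{\mathcal B\}\le9n/(\rho\tau).\tag{7}$$

The next proposition bounds the cost of refusing a candidate. The shortfall of the candidates enters twice, once through the chance of a refusal and once through its cost.

**Proposition 5** *Let $t_k=2^{-k}\tau$. Suppose that on $\mathcal E$ we have $\Delta(w^k)\le B_k+Y'$ for $k=0,\dots,K$, where $B_k\ge0$ depends only on the arrivals and $Y'\ge0$ is any random variable. Then*

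$$\mathbb E\,\mathrm{Loss}(f)\le C\gamma n^2+\mathbb E\Delta(w^K)+2\,\mathbb EY'+Cn\phi\tau\sum_{k=1}^K\frac{\mathbb EB_{k-1}^2+\mathbb EB_k^2}{t_k^2}.$$

**Proof** By Lemma 4 and (7), it is enough to bound $\Delta(w^\kappa)$ on $\mathcal E\cap\{\kappa<K\}$. Suppose that $\kappa=k-1$. If $Y'\ge B_{k-1}$, then $\Delta(w^\kappa)\le2Y'$. Otherwise, $\Delta(w^{k-1})\le2B_{k-1}$ and $\Delta(w^k)\le B_{k-1}+B_k$, while the two plans are more than $r_k$ apart. Thus, on this event,

$$\Delta(w^\kappa)\le2Y'+\sum_{k=1}^K2B_{k-1}\mathbf 1\{\mathrm{diam}_D(2B_{k-1}+B_k)>r_k\}.$$

We condition on the arrivals, which fixes $D$ and the $B_k$ without changing the distribution of the fares. On $\mathcal E$ we have $D_j\ge\rho\tau/2$, so Lemma 3(a) applies. The conditional expectation of term $k$ is at most $Cn\phi B_{k-1}(2B_{k-1}+B_k)/(\tau r_k^2)$. Substituting the value of $r_k$ completes the proof. $\square$

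## 5 Stochastic Approximation for Convex Penalty Costs

Suppose that $p$ is convex. The function $G(\cdot,y)$ need not be concave, because the noise depends on the plan. However, $G_v(\cdot,y)$ is concave for each fixed $v$. We therefore freeze the noise at the previous candidate. We use $t_k=2^{-k}\tau$, let $K$ be the smallest integer with $t_K\le\sqrt\tau$, and set $w^{-1}=0$.

**Algorithm 2** (computation of $w^k$)

**Step 1.** Set $v=w^{k-1}$, $y=D^k$, $I=\lceil4n\|y\|_2^2\rceil$ and $z^1=v$.

**Step 2.** For $i=1,\dots,I$, draw a standard normal vector $Z^i$ and find a subgradient $g^i$ of $p$ at $qz^iy+\sigma(v)Z^i$. Let $z^{i+1}$ be the projection onto $[0,1]^n$ of

$$z^i+\frac{\sqrt n}{2\gamma\|y\|_2\sqrt I}\;qy(f-g^i).$$

**Step 3.** Return $w^k=(z^1+\dots+z^I)/I$.

We use the following standard bound; see Nemirovski, Juditsky, Lan and Shapiro (2009). Consider a concave function on a compact convex set of Euclidean diameter $\bar R$, with unbiased stochastic supergradients of norm at most $\bar M$. After $I$ projected steps of size $\bar R/(\bar M\sqrt I)$, the average iterate has expected optimality gap at most $\bar R\bar M/\sqrt I$. Here $\bar R=\sqrt n$ and $\bar M=2\gamma\|y\|_2$. Hence

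$$e_k:=\max_wG_{w^{k-1}}(w,D^k)-G_{w^{k-1}}(w^k,D^k)\qquad\text{satisfies}\qquad\mathbb Ee_k\le\gamma.$$

**Theorem 6** *Assume that (A.1)-(A.3) hold and $p$ is convex. Algorithm 1 with the candidates from Algorithm 2 satisfies*

$$\mathbb E\,\mathrm{Loss}(f)\le C\phi\gamma^2n^4\log\tau.$$

*The expected number of subgradient evaluations is $O(n^2\tau^2\log\tau)$.*

**Proof** The count follows from $K=O(\log\tau)$ and $\mathbb E\|D^k\|_2^2\le n(\tau^2+\tau)$. For the loss, we work on $\mathcal E$ and let $w^*$ maximize $G(\cdot,D)$. We proceed in three steps.

In the first step, we compare $w^k$ with $w^*$ by reflecting the forecast error. Write $w=w^k$, $v=w^{k-1}$, $y=D^k$ and $y'=2y-D=y-\xi^k$. On $\mathcal E$ we have $y'\ge0$, so $\bar w=(w^*D+wy')/(2y)$ is a plan. The function $G_v$ depends on its two arguments only through their product, and it is concave in that product. Therefore,

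$$2G_v(w,y)+2e_k\ge2G_v(\bar w,y)\ge G_v(w^*,D)+G_v(w,y').$$

Using (3) to replace $G_v$ with $G$, we obtain

$$2G(w,y)\ge\Phi(D)+G(w,y')-2e_k-3\delta(w,v)-\delta(w^*,v).$$

Let $b_k=2\gamma\sqrt n\|\xi^k\|_2^2/(\rho\sqrt\tau)$. Lemma 2 with $\xi=\pm\xi^k$ gives $G(w,D)+G(w,y')\ge2G(w,y)-b_k$. Adding the last two inequalities and using the triangle inequality for $\delta$ yields

$$\Delta(w^k)\le b_k+2e_k+3\delta(w^k,w^*)+4\delta(w^{k-1},w^*).\tag{8}$$

In the second step, we show that the error from freezing the noise contracts. Let $Y$ be as in Lemma 3(b) with $y=D$, and set $Y=0$ outside $\mathcal E$. For $k\ge1$, (8) gives $\Delta(w^k)\le b_k+2e_k+7Y+\frac3{19}\Delta(w^k)+\frac4{19}\Delta(w^{k-1})$. Equivalently,

$$\Delta(w^k)\le\tfrac{19}{16}(b_k+2e_k+7Y)+\tfrac14\Delta(w^{k-1}).$$

For $k=0$, we use $\delta\le\gamma n\sqrt\tau$ in (8) to get $\Delta(w^0)\le b_0+2e_0+7\gamma n\sqrt\tau$. Unrolling the recursion gives $\Delta(w^k)\le B_k+Y'$, where

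$$B_k=7\cdot4^{-k}\gamma n\sqrt\tau+2\sum_{l=0}^k4^{l-k}b_l,\qquad Y'=12Y+3\sum_{l=0}^Ke_l.$$

The variables $B_k$ depend only on the arrivals, and $\mathbb EY'\le C\phi\gamma^2n^2\log\tau$.

In the third step, we apply Proposition 5. Since $t_l>\sqrt\tau/2\ge1$, each component of $\xi^l$ has fourth moment at most $4t_l^2$. Hence $\mathbb E\|\xi^l\|_2^4\le4n^2t_l^2$. Minkowski's inequality and $\sum_{l\le k}4^{l-k}t_l\le2t_k$ give

$$(\mathbb EB_k^2)^{1/2}\le C\gamma n^{3/2}t_k/\sqrt\tau.$$

Thus, each of the $K$ terms in the sum in Proposition 5 contributes at most $C\phi\gamma^2n^4$. By (7) and $t_K\le\sqrt\tau$, we also have $\mathbb E\Delta(w^K)\le C\gamma n^2+\mathbb EY'$. The result follows because $\phi\gamma\ge1$. $\square$

Consider now a network in which flight leg $i$ has capacity $c_i\ge0$. Itinerary $j$ uses $a_{ij}\ge0$ units of leg $i$, and denying boarding to one of its reservations costs $\gamma_j\in[0,\gamma]$. The standard penalty cost, which Kunnumkal and Topaloglu (2010) use in their experiments, is

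$$\min\Big\{\sum_j\gamma_jz_j\;:\;\sum_ja_{ij}(s_j-z_j)\le c_i\text{ for all }i,\;\;z\le s,\;\;z\in\mathbb Z_+^n\Big\}.\tag{9}$$

**Corollary 7** *Under (A.1) and (A.3), the bounds in Theorem 6 hold for the penalty cost (9), whatever the number of legs, the capacities and the coefficients $a_{ij}$. Each subgradient evaluation requires one linear program.*

**Proof** By duality, the value of the linear relaxation of (9) at $s\ge0$ is

$$p(s)=\max_{x\ge0}\Big\{\sum_j\min\Big(\gamma_j,\sum_ia_{ij}x_i\Big)[s_j]^+-\sum_ic_ix_i\Big\}.$$

This formula defines a convex function on $\Re^n$ that satisfies (A.2). An optimal $x$ yields the subgradient $g_j=\min(\gamma_j,\sum_ia_{ij}x_i)\mathbf 1\{s_j>0\}$. Rounding a fractional $z$ up shows that (9) lies between $p(s)$ and $p(s)+\gamma n$ on $\mathbb Z_+^n$. Running the policy with $p$ therefore adds at most $\gamma n$ to the loss. $\square$

In this case, each step of Algorithm 2 compares a fare with the sum of sampled bid prices along the itinerary, capped at the cost of denying boarding.

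## 6 Arbitrary Penalty Costs

We now drop convexity and let $w^k$ be a global maximizer of $G(\cdot,D^k)$. We make no claim that it can be computed efficiently.

**Theorem 8** *Assume that (A.1)-(A.3) hold.*

*(a) Let $t_k=2^{-k}\tau$ and let $K\ge0$ be the smallest integer with $t_K\le\sqrt{\phi\gamma}\,\tau^{3/4}$. Then Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Loss}(f)\le C\gamma n^3\sqrt{\phi\gamma}\;\tau^{1/4}.$$

*(b) Let $B=16\gamma n\sqrt{\tau\log\tau}$, $K=1$ and $t_1=\min\{\tau,\,16\tau\,\mathrm{diam}_\lambda(B)/\rho\}$, so that there is one recomputation and its time is known at the outset. Then Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Loss}(f)\le C\gamma n^3\sqrt{\phi\gamma}\;(\tau\log\tau)^{1/4}.$$

**Proof** We first bound the shortfall of the last candidate for fixed fares. Given the history up to time $\tau-t_K$, the linear term in Lemma 2 has mean zero. Hence $\mathbb E\,G(w^K,D)\ge\mathbb E\,\Phi(D^K)-\gamma n^{3/2}t_K/(\rho\sqrt\tau)$. By (2), we have $\mathbb E\,\Phi(D)\le\mathbb E\,\Phi(D^K)+2\gamma n(2+t_K/\sqrt{\rho\tau})$. Therefore,

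$$\mathbb E\{\Delta(w^K)\mid f\}\le4\gamma n+C\gamma n^{3/2}t_K/\sqrt\tau.\tag{10}$$

For part (a), the Lipschitz bound in Lemma 2 gives $\Delta(w^k)\le B_k:=4\gamma\|\xi^k\|_1$, and $\mathbb EB_k^2\le16\gamma^2n^2t_k$. We apply Proposition 5 with $Y'=0$. Its last term vanishes if $K=0$ and is at most $C\phi\gamma^2n^3\tau/t_K$ otherwise. In the latter case, $t_K>\sqrt{\phi\gamma}\,\tau^{3/4}/2$. Combining this with (10) proves the claim.

For part (b), Bernstein's inequality shows that $\|D^1-\lambda\|_\infty\le4\sqrt{\tau\log\tau}$ with probability at least $1-2n/\tau^4$, for each fixed $f$. On this event, $\Delta_\lambda(w^1)\le4\gamma\|D^1-\lambda\|_1\le B$, while $\Delta_\lambda(w^0)=0$. If $t_1<\tau$, then $\|w^1-w^0\|_\infty\le\mathrm{diam}_\lambda(B)=r_1$. If $t_1=\tau$, then $w^1=w^0$. In both cases $\kappa=1$. Lemma 4, (7) and (10) now give

$$\mathbb E\,\mathrm{Loss}(f)\le C\gamma n^2+C\gamma n^{3/2}\,\mathbb Et_1/\sqrt\tau.$$

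Integrating the tail bound in Lemma 3(a) gives $\mathbb E\,\mathrm{diam}_\lambda(B)\le C\sqrt{n\phi B/\tau}$. Thus, $\mathbb Et_1\le Cn\sqrt{\phi\gamma}\,\tau^{3/4}(\log\tau)^{1/4}$, and the result follows. $\square$

Kunnumkal and Topaloglu (2010) observe in their experiments that frequent recomputation adds little. Part (b) gives a counterpart of this observation for our policy.

## 7 Lower Bounds

The next theorem shows that convexity, no-shows and random fares are each needed in Theorem 6.

**Theorem 9** *There exist $c>0$ and $\tau_0$ such that the following statements hold for all $\tau\ge\tau_0$. Each instance has two itineraries, unit arrival rates and independent uniform fares. It satisfies (A.2) and (A.3) with $\gamma=6$, and $p$ is nondecreasing on $\Re_+^2$ with $p(0)=0$.*

*(a) For each $\phi\in[16,\sqrt\tau/16]$, there is an instance with $q_1=q_2=1/2$ in which every policy has $\mathrm{Loss}(f)\ge c\sqrt\phi\,\tau^{1/4}$ for every $f$ in the support.*

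*(b) There is an instance with convex $p$, $\phi=2$ and $q_1=q_2=1$ in which every policy has $\mathbb E\,\mathrm{Loss}(f)\ge c\,\tau^{1/4}$.*

*(c) For each $\phi\in[1,\sqrt\tau]$, there is an instance with convex $p$ and $q_1=q_2=1/2$ in which every policy has $\mathbb E\,\mathrm{Loss}(f)\ge c\,\phi$.*

Part (a) matches Theorem 8(a) in $\tau$ and $\phi$. Part (c) matches Theorem 6 up to the logarithm, and with $\phi=\sqrt\tau$ it shows that fixed fares can force a loss of order $\sqrt\tau$. It is similar to the lower bound of Freund and Zhao (2023) for vanishing show up probabilities.

The proofs are in Appendices A, B and C. In all three instances, a unit increase in $s_1$ raises $p$ by at most $f_1$. Thus, $U$ is nondecreasing in $u_1$, and it is enough to bound from below the expectation of the nonnegative quantity

$$\ell=\max_{u\in\mathbb Z_+,\;u\le D_2}U(D_1,u)-U(D_1,A_2).\tag{11}$$

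In the appendices, $c'$ denotes a positive absolute constant that may change between lines. Asymptotic terms are uniform in $\phi$, the fares and the policy.

## 8 Conclusions

We showed that overbooking admits losses well below $\sqrt\tau$ on average over the fares, with almost no structure in the penalty cost. Under (A.1)-(A.3), the worst case rate is $\tau^{1/4}$ for Lipschitz penalty costs. For convex ones, a stochastic approximation policy achieves a logarithmic loss with polynomial effort.

Several questions remain. We do not know whether the logarithm in Theorem 6 is necessary, and we have not optimized the powers of $n$. Our policies keep one acceptance fraction for each itinerary, so they are not traditional bid price policies. Finally, (A.1) excludes itineraries whose requests stop before the departure time, and we do not model cancellations during the horizon.

## References

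Agrawal, S. and Devanur, N. R. (2015), 'Fast algorithms for online stochastic convex programming', *Proceedings of the 26th ACM-SIAM Symposium on Discrete Algorithms*, 1405–1424.

Arlotto, A. and Gurvich, I. (2019), 'Uniformly bounded regret in the multisecretary problem', *Stochastic Systems* **9**(3), 231–260.

Banerjee, S. and Freund, D. (2025), 'Good prophets know when the end is near', *Management Science* **71**(6).

Beier, R. and Vöcking, B. (2006), 'Typical properties of winners and losers in discrete optimization', *SIAM Journal on Computing* **35**(4), 855–881.

Bumpensanti, P. and Wang, H. (2020), 'A re-solving heuristic with uniformly bounded loss for network revenue management', *Management Science* **66**(7), 2993–3009.

Dai, J., Kleywegt, A. J. and Xiao, Y. (2019), 'Network revenue management with cancellations and no-shows', *Production and Operations Management* **28**(2), 292–318.

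Freund, D. and Zhao, J. K. (2023), 'Overbooking with bounded loss', *Mathematics of Operations Research* **48**(3); arXiv:2204.11148.

Goldstein, L. (2010), 'Bounds on the constant in the mean central limit theorem', *Annals of Probability* **38**(4), 1672–1689.

Jasin, S. and Kumar, S. (2012), 'A re-solving heuristic with bounded revenue loss for network revenue management with customer choice', *Mathematics of Operations Research* **37**(2), 313–345.

Kunnumkal, S., Talluri, K. and Topaloglu, H. (2012), 'A randomized linear programming method for network revenue management with product-specific no-shows', *Transportation Science* **46**(1), 90–108.

Kunnumkal, S. and Topaloglu, H. (2010), A stochastic approximation algorithm to compute bid prices for joint capacity allocation and overbooking over an airline network, Manuscript, February 2, 2010.

Li, G., Wang, Z. and Zhang, J. (2024), Infrequent resolving algorithm for online linear programming, arXiv:2408.00465.

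Ma, W., Cao, Y., Tsang, D. H. K. and Xia, D. (2022), Optimal regularized online allocation by adaptive re-solving, arXiv:2209.00399.

Nemirovski, A., Juditsky, A., Lan, G. and Shapiro, A. (2009), 'Robust stochastic approximation approach to stochastic programming', *SIAM Journal on Optimization* **19**(4), 1574–1609.

Reiman, M. I. and Wang, Q. (2008), 'An asymptotically optimal policy for a quantity-based network revenue management problem', *Mathematics of Operations Research* **33**(2), 257–282.

Spielman, D. A. and Teng, S.-H. (2004), 'Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time', *Journal of the ACM* **51**(3), 385–463.

Suggala, A. S. and Netrapalli, P. (2020), 'Online non-convex learning: Following the perturbed leader is optimal', *Proceedings of the 31st International Conference on Algorithmic Learning Theory*.

Vera, A. and Banerjee, S. (2021), 'The Bayesian prophet: A low-regret framework for online decision making', *Management Science* **67**(3), 1368–1391.

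## A Appendix: Proof of Theorem 9(a)

The penalty cost has equally spaced wells in $s_2$. The demand for itinerary 1 determines whether the even or the odd wells are better, but the airline must choose before this demand is known.

**The instance.** Let $a=\sqrt\tau$, $\eta=4/(\phi\tau)$ and $b=\lfloor\sqrt\phi\,\tau^{3/4}/4\rfloor$. For large $\tau$, we have $a/8\le\eta b^2\le a/4$ and $\tau^{3/4}-1\le b\le\tau/16$. Let $\beta(y)=32a\,\mathrm{dist}(y,b\mathbb Z)/b$. Let $\chi$ equal $(-1)^i$ on $[ib-b/4,\,ib+b/4]$ for each integer $i$ and be linear in between. We set

$$p(s)=s_1+2s_2+\eta\min(|s_2|,2\tau)^2+\beta(s_2)-a\sin(s_1/a)\,\chi(s_2).$$

The slope in $s_1$ lies in $[0,2]$. The slope in $s_2$ is within $16/\phi+36a/b$ of 2, so it lies in $[0,4]$. The fares are $f_1\in[3,4]$ and $f_2=2+\nu$ with $\nu\in[1/\phi,2/\phi]$.

Let $S_u$ be binomial with parameters $(u,1/2)$. For $u_2\le2\tau$, we have

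$$U(u)=\tfrac12(f_1-1)u_1+h(u_2)+\omega(u_1)\,\mathbb E\chi(S_{u_2}),$$

where $h(u)=\mathbb E\{\nu S_u-\eta S_u^2-\beta(S_u)\}$. The binomial characteristic function gives

$$\omega(u)=a\,\mathbb E\sin(S_u/a)=a\cos^u\!\Big(\frac1{2a}\Big)\sin\Big(\frac u{2a}\Big).$$

Let $y_0=\nu/(2\eta)\in[\tau/8,\tau/4]$ and $h_0=\eta y_0^2$. Since $\beta$ has slope $32a/b$, we have $h(u)\le h_0$ and, uniformly over $u\le2\tau$,

$$h(u)=h_0-\eta(u/2-y_0)^2-\beta(u/2)+o(a).\tag{12}$$

**The wells.** Let $\mathcal U_+$ and $\mathcal U_-$ consist of the integers $u\in[0,2\tau]$ for which $u/2$ is within $b/8$ of an even and an odd multiple of $b$, respectively. Let $h_\pm$ be the maximum of $h$ over $\mathcal U_\pm$. There are multiples of both parities within $b$ of $y_0$, so (12) gives $h_0-a/4-o(a)\le h_\pm\le h_0$.

In particular, $|h_+-h_-|\le a/2$. Also, the maximizers satisfy $|u/2-y_0|\le2b$, and hence $u\le3\tau/4$. By Hoeffding's inequality, $\mathbb E\chi(S_u)=\pm1+o(1/a)$ on $\mathcal U_\pm$. For $u\le2\tau$ outside both sets, we have $\beta(u/2)\ge4a$. For such $u$,

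$$h(u)+\omega(D_1)\,\mathbb E\chi(S_u)\le h_0-2a\le h_\pm\pm\omega(D_1).$$

**The commitment.** Let $t=b/4$. Let $\mathcal G$ be the event that $3\tau/4\le D_2\le2\tau$ and at most $2t$ requests for itinerary 2 arrive after time $\tau-t$. Chebyshev's inequality gives $\mathbb P\{\mathcal G^c\}=O(1/t)$. The sets $\mathcal U_+$ and $\mathcal U_-$ are more than $2t$ apart. Thus, there is a sign $\varsigma$, determined at time $\tau-t$, such that $A_2\notin\mathcal U_{-\varsigma}$ on $\mathcal G$. On this event,

$$\ell\ge\max_\pm\{h_\pm\pm\omega(D_1)\}-h_\varsigma-\varsigma\,\omega(D_1)-o(1)=\big[-\varsigma\,(2\omega(D_1)+h_+-h_-)\big]^+-o(1).$$

The bracket is at most $3a=o(t)$, so the restriction to $\mathcal G$ changes its expectation by $o(1)$.

Let $\alpha=a\cos^\tau(1/(2a))$, which lies in $[7a/8,a]$. We have $\mathbb E|\omega(D_1)-\alpha\sin(D_1/(2a))|\le a\,\mathbb E|D_1-\tau|/(4\tau)\le1/4$. Choose $x_0\in[-1/3,1/3]$ with $2\alpha\sin x_0=h_--h_+$. Then

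$$\mathbb E\ell\ge2\alpha\,\mathbb E\big[-\varsigma\,(\sin(D_1/(2a))-\sin x_0)\big]^+-1.\tag{13}$$

**The wrong choice.** Some point $x_1$ of the set $2a(x_0+2\pi\mathbb Z)$ lies within $7\sqrt\tau$ of $\tau$. By Stirling's formula, the event $|\hat D_1(\tau-t)-x_1|\le\sqrt t/8$ has probability at least $c'\sqrt{t/\tau}$. Given the history, the central limit theorem shows that $-\varsigma(D_1-\hat D_1(\tau-t))\in[\sqrt t/4,\sqrt t/2]$ with probability at least $c'$.

When both events occur, $D_1/(2a)=x_0-\varsigma z$ modulo $2\pi$, where $\sqrt t/(16a)\le z\le1/2$. Since the cosine exceeds $1/2$ on $[-1,1]$, the bracket in (13) is at least $z/2$. Therefore, $\mathbb E\ell\ge c't/\sqrt\tau-1$, which is at least $c\sqrt\phi\,\tau^{1/4}$ for large $\tau$. $\square$

## B Appendix: Proof of Theorem 9(b)

**The instance.** Let $b=\tau^{3/4}$ and $\psi(y)=\sqrt\tau\sin(y/b)$, so that $|\psi'|\le\tau^{-1/4}$ and $|\psi''|\le1/\tau$. On the strip $0\le s_2\le2\tau$, we set

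$$p(s)=s_1+s_2+s_2^2/\tau+|s_1-\tau-\psi(s_2)|-\tau.$$

This is the maximum of two convex functions, and its slopes lie in $[0,6]$. We extend it to $\Re^2$ as the infimum of $p(z)+6\|s-z\|_1$ over $z$ in the strip. The extension is convex, satisfies (A.2) and is nondecreasing on $\Re_+^2$.

The fares are $f_1\in[3,4]$ and $f_2\in[3/2,2]$. Let $y_0=(f_2-1)\tau/2\in[\tau/4,\tau/2]$. For $u_2\le2\tau$, the profit $U(u)$ is a function of $u_1$ plus $\Pi(u_1,u_2)$, where

$$\Pi(x,y)=-(y-y_0)^2/\tau-|x-\tau-\psi(y)|.$$

The function $\Gamma(x)=\max_{y\in\Re}\Pi(x,y)$ is 1-Lipschitz. Comparing with $y=y_0$ shows that its maximizers lie within $2b$ of $y_0$. For large $\tau$, at least half of the fares satisfy $|\cos(y_0/b)|\ge1/2$. We fix such fares.

**The commitment.** Let $t=\epsilon\sqrt\tau$, where $\epsilon\in(0,1)$ is a constant chosen below, and define $\mathcal G$ as in Appendix A. Let $\bar y$ be the point of $[A_2(\tau-t),\,A_2(\tau-t)+2t]$ closest to $y_0$. On $\mathcal G$, we have $\Pi(D_1,A_2)\le\Pi(D_1,\bar y)+2t\tau^{-1/4}$, and the clairvoyant can attain $\Gamma(D_1)-1$ by rounding a maximizer.

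The variable $X=\Gamma(D_1)-\Pi(D_1,\bar y)$ lies between zero and $(D_2+\tau)^2/\tau+2\sqrt\tau$, and $\mathbb P\{\mathcal G^c\}$ is exponentially small in $t$. Hence $\mathbb E\ell\ge\mathbb EX-2t\tau^{-1/4}-2$ for large $\tau$.

Write $\hat x=\hat D_1(\tau-t)$, $\xi=D_1-\hat x$ and $z=\hat x-\tau-\psi(\bar y)$. The one-dimensional form of (2) gives $\mathbb E\,\Gamma(D_1)\ge\mathbb E\,\Gamma(\hat x)-3$. Therefore,

$$\mathbb EX\ge\mathbb EQ-3,\qquad Q=\Gamma(\hat x)+(\bar y-y_0)^2/\tau+\mathbb E_\xi|z+\xi|.$$

Since $\mathbb E_\xi|z+\xi|\ge|z|$, we always have $Q\ge0$.

**The kink.** Let $\mathcal H$ be the event that $\hat x-\tau=\psi(y^*)$ for some $y^*$ with $|y^*-y_0|\le b/10$. On this range, $|\psi'|\ge0.4\,\tau^{-1/4}$. Thus, $\mathcal H$ asks $\hat x-\tau$ to lie in a subinterval of $[-\sqrt\tau,\sqrt\tau]$ with length at least $0.08\sqrt\tau$, and $\mathbb P\{\mathcal H\}\ge c'$.

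On $\mathcal H$, the convex function $y\mapsto(y-y_0)^2/\tau+|\psi(y^*)-\psi(y)|/2$ is minimized at $y^*$, because $2|y^*-y_0|/\tau\le|\psi'(y^*)|/2$. It follows that

$$(\bar y-y_0)^2/\tau+|z|/2\ge(y^*-y_0)^2/\tau\ge-\Gamma(\hat x).$$

Using $|z|\le\mathbb E_\xi|z+\xi|$ twice, on $\mathcal H$ we obtain

$$Q\ge\mathbb E_\xi|z+\xi|-|z|/2\ge\tfrac12\mathbb E_\xi|z+\xi|\ge\tfrac14\mathbb E|\xi|\ge c'\sqrt t.$$

Altogether, $\mathbb E\ell\ge(c'\sqrt\epsilon-2\epsilon)\,\tau^{1/4}-5$. Choosing $\epsilon$ small and averaging over the fares completes the proof. $\square$

## C Appendix: Proof of Theorem 9(c)

We set $p(s)=s_2+[s_1-\tau/2+s_2/\sqrt\tau]^+$, with $f_1\in[1,2]$ and $f_2\in[1,1+1/\phi]$. With probability $\phi/(3\sqrt\tau)$, we have $f_2=1+\nu/\sqrt\tau$ for some $\nu\in[1/3,2/3]$. It is enough to show that $\mathbb E\ell\ge c'\sqrt\tau$ for such fares.

For $u\le2\tau$, let $X=S_1(D_1)-\tau/2+S_2(u)/\sqrt\tau$. Given $D_1$, we have

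$$U(D_1,u+1)-U(D_1,u)=\tfrac12\Big(\nu/\sqrt\tau-\mathbb E\big\{[X+1/\sqrt\tau]^+-[X]^+\big\}\Big).$$

We use $0\le S_2(u)/\sqrt\tau\le2\sqrt\tau$ and Chebyshev's inequality for $S_1(D_1)$. Call the demand high if $\tau+20\sqrt\tau\le D_1\le2\tau$. In this case, $X\ge0$ with probability at least $0.99$, so the increment is at most $-1/(10\sqrt\tau)$. Call the demand low if $D_1\le\tau-20\sqrt\tau$. In this case, $X\le-1/\sqrt\tau$ with probability at least $0.99$, so the increment is at least $1/(10\sqrt\tau)$.

With probability at least $c'$, we have $|\hat D_1(\tau/2)-\tau|\le\sqrt\tau$ and $3\tau/8\le N_2(\tau/2)\le\tau$. Given any such history, each of the events "the demand is high and $D_2\le2\tau$" and "the demand is low and $D_2\le2\tau$" has probability at least $c'$.

If $A_2(\tau/2)\ge\tau/4$, then the first event gives $\ell\ge\sqrt\tau/40$. Otherwise, at least $\tau/8$ requests for itinerary 2 have been rejected, and the second event gives $\ell\ge\sqrt\tau/80$. In either case, $\mathbb E\ell\ge c'\sqrt\tau$. $\square$
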